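# A Short Proof of Global Convergence for the Two-Phase Model Algorithm of Martínez

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-phase model algorithm of Martínez addresses minimization with equality constraints over a closed convex set. Its convergence theorem has three parts. For continuously differentiable data, every iteration is finite. If the derivatives are Lipschitz and the data are bounded along the iterates, the feasibility direction tends to zero. If, moreover, the constraint violation tends to zero and the restoration steps obey a length bound and a decrease condition, the tangent direction tends to zero along a subsequence of trial points. We give a short, self-contained proof of all three parts, for the same algorithm and with no additional assumption. The original proof of the last part first drives the penalty parameter to zero. We remove that stage by showing that, if the conclusion failed, a late trial with radius comparable to the constraint violation would be accepted for every value of the penalty parameter.

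**Key Words:** Nonlinear programming, two-phase methods, inexact restoration, trust regions, penalty parameters, global convergence.

## 1 Introduction

The subject of this paper is a method for the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega. \tag{1}$$

Here $\Omega\subset\mathbb R^n$ is closed and convex, $f$ is real valued, and $C$ has values in $\mathbb R^m$. Throughout, $f$ and $C$ are continuously differentiable on an open set containing $\Omega$. We write $A(x)$ for the Jacobian of $C$, and

$$\varphi(x)=\tfrac12\|C(x)\|_2^2,\qquad \ell(x,\lambda)=f(x)+\langle C(x),\lambda\rangle .$$

The algorithm of Martínez (Ref. 1) first reduces $\varphi$ and then reduces $\ell$ on the tangent set, both within one trust region. The resulting point is judged by the merit function $\theta\ell+(1-\theta)\varphi$ of Gomes, Maciel and Martínez (Ref. 2). Ref. 1 proves that the algorithm is well defined and that, under Lipschitz and boundedness assumptions, the projected gradient direction of $\varphi$ tends to zero. Its main result, Theorem 6.6, assumes in addition that $C(x^k)\to0$ and that the restoration steps satisfy two further conditions. The conclusion is that the projected gradient direction of $f$ on the tangent set tends to zero along a subsequence. These results rest on seventeen lemmas and a corollary.

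Later work changed the algorithm. In the inexact restoration methods of Refs. 3–5, restoration reduces the infeasibility by a prescribed factor, independently of the tangent step size, and the merit function contains the infeasibility unsquared. The simplest analysis we know in this family is that of Fischer and Friedlander (Ref. 5); see Ref. 6 for a recent general framework. In Ref. 5 the penalty parameter stays away from zero because the feasibility gained in restoration is at least proportional to the optimality lost. That argument does not apply to Ref. 1, where the gain is $O(\|C(x^k)\|^2)$ and the loss can be of order $\|C(x^k)\|$. We know of no earlier proof of the theorem of Ref. 1 other than the original one.

We prove the three results from three short lemmas. The original proof of Theorem 6.6 nests one contradiction inside another. It assumes that the conclusion fails, shows by a separate argument with two cases that the penalty parameter tends to zero, and uses this to control the error in the predicted reduction. We instead compare each of the two terms of the merit function with its own prediction. The value of the penalty parameter then plays no role in the comparison, and the inner argument disappears. A single counting lemma finishes both the feasibility and the optimality proofs.

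The backtracking estimate below is standard. The telescoping sum in Lemma 5.1, the estimate in Lemma 6.1 and the interval of radii in Section 6 come from Ref. 1, and we reprove what we use. The idea that a shrinking radius cannot jump over an interval of acceptable values appears there too, and in the filter analysis of Fletcher, Leyffer and Toint (Ref. 7). Our contribution is that acceptance on this interval holds for every penalty parameter, together with the shorter proof that follows from it.

Section 2 explains the idea and Section 3 states the algorithm. Sections 4, 5 and 6 prove the three parts of the theorem. Section 7, which the proof does not need, gives a sufficient condition for the restoration assumptions. Section 8 contains final remarks.

## 2 Motivation of the Proof

This section is informal. Suppose that $h=\|C(x^k)\|$ tends to zero while the tangent direction stays away from zero. For a trial whose radius $\delta$ is a suitable multiple of $h$, the orders of magnitude are as follows.

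| Term of the merit function | Predicted decrease, at least | Error, at most |
|---|---|---|
| $\ell$ | $\delta$ | $\delta^2$ |
| $\varphi$ | $\delta^2$ | $\delta^3$ |

Ref. 1 compares both errors with the predicted decrease of $\varphi$. The error in $\ell$ is of the same order as that decrease, so its weight $\theta$ must first be shown to vanish.

Within each row, however, the error is already negligible. Hence every convex combination of the two terms decreases as predicted, and the trial is accepted. The radius therefore never becomes small enough to force a reduction of $\theta$. With $\theta$ bounded away from zero, every iteration lowers the merit function by a fixed amount, which is impossible.

## 3 Statement of the Algorithm

We restate the algorithm of Ref. 1, merging its two line searches into one subroutine. The symbol $\|\cdot\|$ denotes arbitrary fixed norms, and $P_D$ is the Euclidean projection onto $D$. Each pass $(k,i)$ through Steps 2–6 is called a *trial*.

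**Algorithm 3.1.** Fix $\gamma,\eta,\delta_{min},M>0$ and numbers $\omega_k\ge0$ with $\sum_k\omega_k<\infty$. Start from $x^0\in\Omega$ and $\|\lambda^0\|\le M$. Iteration $k$ consists of the following steps.

**Step 1.** *Initialization.* Set $i=0$, choose $\delta_{k,0}\ge\delta_{min}$, and put

$$\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad \theta_{k,-1}=\min\{1,\theta_k^{min}+\omega_k\},$$

$$d_n^k=P_\Omega(x^k-\gamma\nabla\varphi(x^k))-x^k .$$

**Step 2.** *Restoration.* If $d_n^k=0$, put $y^{k,i}=x^k$. Otherwise obtain $w$ from Algorithm 3.2 with $(F,u,d,\rho)=(\varphi,x^k,d_n^k,0.8\delta_{k,i})$, and take any $y^{k,i}\in\Omega$ with

$$\|y^{k,i}-x^k\|\le0.8\delta_{k,i},\qquad \varphi(y^{k,i})\le\varphi(w).$$

**Step 3.** *Minimization.* Put

$$\pi_{k,i}=\{z\in\Omega: A(y^{k,i})(z-y^{k,i})=0\},\qquad d_t^{k,i}=P_{\pi_{k,i}}(y^{k,i}-\eta\nabla f(y^{k,i}))-y^{k,i}.$$

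If $d_n^k=d_t^{k,i}=0$, stop. If only $d_t^{k,i}=0$, put $z^{k,i}=y^{k,i}$. Otherwise obtain $w$ from Algorithm 3.2 with $(F,u,d,\rho)=(\ell(\cdot,\lambda^k),y^{k,i},d_t^{k,i},\delta_{k,i})$, and take any $z^{k,i}\in\pi_{k,i}$ with

$$\|z^{k,i}-x^k\|\le\delta_{k,i},\qquad \ell(z^{k,i},\lambda^k)\le\ell(w,\lambda^k).$$

**Step 4.** *Multipliers.* Take any $\lambda^{k,i}$ with $\|\lambda^{k,i}\|\le M$, subject to $\lambda^{k,i}=\lambda^k$ when $d_n^k=0$ and $C(x^k)\ne0$.

**Step 5.** *Penalty parameter.* The predicted decreases of $\ell$ and $\varphi$ are

$$G_{k,i}=\ell(x^k,\lambda^k)-\ell(z^{k,i},\lambda^k)-\langle\lambda^{k,i}-\lambda^k,C(y^{k,i})\rangle,\qquad V_{k,i}=\varphi(x^k)-\varphi(y^{k,i}).$$

Let $\theta_{k,i}$ be the largest $\theta\in[0,\theta_{k,i-1}]$ for which

$$\theta G_{k,i}+(1-\theta)V_{k,i}\ge\tfrac12V_{k,i}, \tag{2}$$

and let $\mathbf{Pred}_{k,i}$ be the left side of (2) at $\theta=\theta_{k,i}$.

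**Step 6.** *Acceptance test.* Put

$$\mathbf{Ared}_{k,i}=\theta_{k,i}[\ell(x^k,\lambda^k)-\ell(z^{k,i},\lambda^{k,i})]+(1-\theta_{k,i})[\varphi(x^k)-\varphi(z^{k,i})].$$

If $\mathbf{Ared}_{k,i}\ge0.1\,\mathbf{Pred}_{k,i}$, accept the trial and end the iteration with

$$j(k)=i,\quad x^{k+1}=z^{k,i},\quad \lambda^{k+1}=\lambda^{k,i},\quad \theta_k=\theta_{k,i},\quad \mathbf{Ared}_k=\mathbf{Ared}_{k,i}.$$

Otherwise choose $\delta_{k,i+1}\in[0.1\delta_{k,i},0.9\delta_{k,i}]$, increase $i$ by one, and return to Step 2.

**Algorithm 3.2.** Given $(F,u,d,\rho)$, begin with the largest $t\in[0,1]$ such that $\|u+td-x^k\|\le\rho$. Until

$$F(u+td)\le F(u)+0.1\,t\langle\nabla F(u),d\rangle \tag{3}$$

holds, replace $t$ by a number in $[0.1t,0.9t]$. Return $w=u+td$.

In Step 3 we have $A(u)d=0$, so $\langle\nabla F(u),d\rangle=\langle\nabla f(u),d\rangle$ and (3) is the test used in Ref. 1. The center $x^k$ is missing from the printed formula for the initial tangent step in Ref. 1; we have restored it.

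When a single trial is under discussion, we drop its indices and write $\delta,\theta,y,z,G,V$. We also put $h_k=\|C(x^k)\|$.

Two elementary facts will be used. First, let $D$ be closed and convex, $u\in D$, and $d=P_D(u-\tau g)-u$. The characterization of the projection reads

$$\langle \tau g+d,\;s-d\rangle\ge0\qquad\text{whenever } u+s\in D. \tag{4}$$

Second, put $e=C(z)-C(y)$. Since $A(y)(z-y)=0$,

$$e=\int_0^1[A(y+t(z-y))-A(y)](z-y)\,dt,\qquad \|z-y\|\le1.8\,\delta. \tag{5}$$

Substituting $C(z)=C(y)+e$ in Step 6 gives

$$\mathbf{Ared}=\theta(G-E_\ell)+(1-\theta)(V-E_\varphi),\qquad \mathbf{Pred}=\theta G+(1-\theta)V, \tag{6}$$

where

$$E_\ell=\langle\lambda^{k,i}-\lambda^k,e\rangle,\qquad E_\varphi=\langle C(y),e\rangle+\tfrac12\|e\|_2^2 .$$

## 4 Every Iteration is Finite

One estimate serves both phases. The parameters of the algorithm and the norms are regarded as fixed.

**Lemma 4.1.** *Every call of Algorithm 3.2 ends, and*

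$$F(u)-F(w)\ge\sigma\|d\|\min\{\|d\|,\delta\},$$

*where $\sigma>0$ depends only on $(F,u,d)$. If $\nabla F$ is Lipschitz on $\Omega$, then $\sigma$ can be chosen to depend only on the Lipschitz constant.*

**Proof.** Taking $s=0$ in (4) gives $\langle\nabla F(u),d\rangle\le-\mu\|d\|^2$ in both phases, with a fixed $\mu>0$. As $d\ne0$, (3) holds on some interval $[0,t_*]$ with $0<t_*\le1$. In the Lipschitz case,

$$F(u+td)-F(u)-0.1\,t\langle\nabla F(u),d\rangle\le t\|d\|^2(Lt-0.9\mu)\qquad(0\le t\le1),$$

where $L>0$ depends only on the Lipschitz constant. We may then take $t_*=\min\{1,0.9\mu/L\}$.

The initial $t$ is at least $\min\{1,0.2\delta/\|d\|\}$, and only values above $t_*$ are reduced. The final $t$ is therefore at least $0.1t_*\min\{1,\delta/\|d\|\}$. Now (3) gives the claim with $\sigma=0.01\mu t_*$. $\square$

By convexity, $w$ itself is an admissible choice in Steps 2 and 3. Also $V\ge0$, so $\|C(y)\|_2\le\|C(x^k)\|_2$ and $\theta=0$ satisfies (2). Thus each step can be carried out, and it remains to see that some trial is accepted.

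**Theorem 4.1.** *Each iteration of Algorithm 3.1 either stops at Step 3 or accepts a trial after finitely many rejections. In the latter case, $\theta_k>0$.*

**Proof.** By induction on $k$, we have $\theta_{k,-1}>0$. Suppose that the algorithm does not stop. Below, $c>0$ may depend on $k$ but not on $i$.

If $d_n^k\ne0$, Lemma 4.1 gives $\mathbf{Pred}\ge V/2\ge c\min\{1,\delta\}$. Moreover, (2) is strict at $\theta=0$, so every $\theta_{k,i}$ is positive.

If $d_n^k=0$, then $y=x^k$, $V=0$, and $d_t^{k,i}\ne0$ does not depend on $i$. The multiplier term in $G$ vanishes by Step 4, so Lemma 4.1 gives $G\ge c\min\{1,\delta\}$. Hence $\theta_{k,i}=\theta_{k,-1}$ and $\mathbf{Pred}=\theta_{k,-1}G$.

If all trials were rejected, $\delta$ would tend to zero. By (5) and the continuity of $A$ at $x^k$, we would have $e=o(\delta)$, and so $\mathbf{Ared}-\mathbf{Pred}=o(\delta)$ by (6). In both cases $\mathbf{Ared}/\mathbf{Pred}\to1$, a contradiction. $\square$

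## 5 The Feasibility Direction Vanishes in the Limit

From now on the algorithm is supposed to generate an infinite sequence. The next two assumptions are those of Ref. 1, except that we omit its bound on $\nabla f(y^{k,i})$.

**Assumption 5.1.** *The maps $A$, $\nabla\varphi$ and $\nabla f$ are Lipschitz on $\Omega$.*

**Assumption 5.2.** *The sequences $C(x^k)$, $A(x^k)$, $f(x^k)$ and $\nabla f(x^k)$ are bounded.*

All constants below, including those in $O(\cdot)$, are independent of $k$ and $i$. Since the multipliers are bounded, Lemma 4.1 holds with one $\sigma$ for all trials and both phases. By (5), $e=O(\delta^2)$, so

$$E_\ell=O(\delta^2),\qquad E_\varphi=O(h_k\delta^2+\delta^4). \tag{7}$$

Both convergence theorems will be reduced to the following counting lemma.

**Lemma 5.1.** *Let Assumptions 5.1 and 5.2 hold, and let $c>0$. Only finitely many iterations $k$ satisfy*

$$\mathbf{Pred}_{k,i}\ge c\min\{1,\delta_{k,i}\}\qquad\text{for all } i\le j(k). \tag{8}$$

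**Proof.** By (6) and (7), there is $K>0$ such that $|\mathbf{Ared}-\mathbf{Pred}|\le K\delta^2$ when $\delta\le1$. Under (8), a trial is therefore accepted if $\delta\le\bar\delta:=\min\{1,\delta_{min},0.9c/K\}$. So the accepted radius is at least $\bar\delta/10$, and $\mathbf{Ared}_k\ge0.01c\bar\delta$. Every $\mathbf{Ared}_k$ is nonnegative, so it suffices to show that $\sum_k\mathbf{Ared}_k<\infty$.

Choose $B$ so that $v_k:=\ell(x^k,\lambda^k)-\varphi(x^k)+B$ lies in $[0,2B]$ for all $k$. Put $\Psi_k=\varphi(x^k)+\theta_kv_k\ge0$. Steps 1 and 5 give $\theta_{k+1}\le\theta_k+\omega_{k+1}$, whence

$$\mathbf{Ared}_k=\Psi_k-\Psi_{k+1}+(\theta_{k+1}-\theta_k)v_{k+1}\le\Psi_k-\Psi_{k+1}+2B\omega_{k+1}.$$

Summing, we obtain $\sum_k\mathbf{Ared}_k\le\Psi_0+2B\sum_k\omega_k<\infty$. $\square$

**Theorem 5.1.** *Under Assumptions 5.1 and 5.2, $d_n^k\to0$.*

**Proof.** Fix $\varepsilon>0$. If $\|d_n^k\|\ge\varepsilon$, then by (2) and Lemma 4.1 every trial of iteration $k$ has $\mathbf{Pred}\ge\frac12\sigma\varepsilon\min\{\varepsilon,\delta\}$. By Lemma 5.1, this happens for only finitely many $k$. $\square$

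## 6 The Tangent Direction Vanishes Along a Subsequence

As in Ref. 1, we now require asymptotic feasibility and a bound on the length of the restoration step.

**Assumption 6.1.** *$h_k\to0$.*

**Assumption 6.2.** *There is $\beta>0$ such that $\|y^{k,i}-x^k\|\le\beta h_k$ for all trials.*

The statement to be refuted is the following.

**Hypothesis 6.1.** *There is $\varepsilon>0$ such that $\|d_t^{k,i}\|\ge\varepsilon$ for all large $k$ and all $i\le j(k)$.*

Under this hypothesis the tangent step lowers the Lagrangian in proportion to the radius, while restoration and the change of multipliers cost $O(h_k)$.

**Lemma 6.1.** *Let Hypothesis 6.1 and Assumptions 5.1, 5.2 and 6.2 hold. There are $a,b,\tilde\delta>0$ such that, for all large $k$ and all $i\le j(k)$,*

$$G_{k,i}\ge a\min\{\tilde\delta,\delta_{k,i}\}-b\,h_k. \tag{9}$$

**Proof.** Write

$$G=[\ell(y,\lambda^k)-\ell(z,\lambda^k)]+[\ell(x^k,\lambda^k)-\ell(y,\lambda^k)]-\langle\lambda^{k,i}-\lambda^k,C(y)\rangle .$$

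The first term is at least $\sigma\varepsilon\min\{\varepsilon,\delta\}$ by Lemma 4.1. The second is $O(\|y-x^k\|+\|y-x^k\|^2)=O(h_k)$ by the three assumptions. The third is $O(h_k)$ because $\|C(y)\|_2\le\|C(x^k)\|_2$. $\square$

The last assumption asks for adequate restoration on one interval of radii.

**Assumption 6.3.** *If Hypothesis 6.1 and Assumptions 5.1, 5.2, 6.1 and 6.2 hold, then there are constants $a,b,\tilde\delta$ as in Lemma 6.1, a number $\alpha\in(0,a/b)$, and $\kappa>0$ such that, for all large $k$,*

$$V_{k,i}\ge\kappa\,h_k\delta_{k,i}\qquad\text{whenever}\qquad h_k\le\alpha\delta_{k,i}\le10h_k. \tag{10}$$

This follows from Assumption 6.3 of Ref. 1, which has the same conditional form and imposes the same inequality whenever $h_k$ is small and $\alpha\delta_{k,i}\le10h_k$. Indeed, in the notation of that paper the constants in (9) are $a=c_6$ and $b=c_8$, and $\alpha$ is defined as $c_6/(c_8+c_9)$ with $c_9>0$. So $\alpha<a/b$.

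We can now prove the main result, Theorem 6.6 of Ref. 1.

**Theorem 6.1.** *Under Assumptions 5.1, 5.2, 6.1, 6.2 and 6.3,*

$$\liminf_{k\to\infty}\ \min_{0\le i\le j(k)}\|d_t^{k,i}\|=0 .$$

**Proof.** Otherwise Hypothesis 6.1 holds. Take the constants of Assumption 6.3, and let $k$ be large throughout. In particular, $h_k\le\alpha\min\{\tilde\delta,\delta_{min}\}$.

Call a trial *long* if $h_k\le\alpha\delta$. A long trial has $h_k\le\alpha\min\{\tilde\delta,\delta\}$. With $c=a-b\alpha>0$, (9) then gives

$$G\ \ge\ c\min\{\tilde\delta,\delta\}\ \ge\ (c/\alpha)h_k\ \ge\ V. \tag{11}$$

The last inequality holds because $V\le\varphi(x^k)=O(h_k^2)$ and $h_k\to0$.

*(a) A trial with $h_k\le\alpha\delta\le10h_k$ is accepted.* For these trials $\delta\to0$ as $k\to\infty$. By (7), (10) and (11),

$$G\ge c\,\delta,\quad E_\ell=O(\delta^2),\qquad V\ge\tfrac{\kappa\alpha}{10}\,\delta^2,\quad E_\varphi=O(\delta^3).$$

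By (6),

$$\mathbf{Ared}-0.1\,\mathbf{Pred}=\theta\,[0.9G-E_\ell]+(1-\theta)\,[0.9V-E_\varphi]. \tag{12}$$

Both brackets are positive for large $k$, so the trial is accepted whatever the value of $\theta\in[0,1]$.

*(b) Every trial is long.* The first one is long because $\delta_{k,0}\ge\delta_{min}$. If a long trial is rejected, then $\alpha\delta>10h_k$ by (a). The next radius is at least $\delta/10$, so the next trial is long as well.

*(c) Conclusion.* By (b) and (11), every trial has $G\ge V$. Thus (2) holds for all $\theta\in[0,1]$, and $\theta_{k,i}=\theta_{k,-1}\ge\theta_k^{min}$. Consequently $\theta_k^{min}$ is eventually equal to a constant $\theta_*$, which is positive by Theorem 4.1. Every trial of every late iteration now satisfies

$$\mathbf{Pred}\ge\theta_*G\ge\theta_*c\min\{\tilde\delta,\delta\}.$$

This contradicts Lemma 5.1. $\square$

## 7 Admissible Feasibility Steps

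Ref. 1 verifies Assumption 6.3 for a special restoration procedure, which computes an inexact Newton step. The existence of that step is its Assumption 7.1.

**Assumption 7.1.** *There are $\varepsilon_1,\beta_1>0$ and $r\in(0,1)$ such that each $x\in\Omega$ with $\|C(x)\|\le\varepsilon_1$ admits a vector $s$ with*

$$x+s\in\Omega,\qquad \|C(x)+A(x)s\|_2\le r\|C(x)\|_2,\qquad \|s\|\le\beta_1\|C(x)\|.$$

The next lemma shows that the step need not be computed.

**Lemma 7.1.** *Let Assumptions 5.1, 5.2, 6.1 and 7.1 hold. Then Assumption 6.3 holds for every choice of $y^{k,i}$ allowed in Step 2. If that choice is always the backtracking point $w$, Assumption 6.2 holds too.*

**Proof.** Let $0<h_k\le\varepsilon_1$, and take $s$ from Assumption 7.1 at $x^k$. Put $g=\nabla\varphi(x^k)=A(x^k)^TC(x^k)$, so that $g=O(h_k)$. Then

$$\langle g,s\rangle=\langle C(x^k),C(x^k)+A(x^k)s\rangle-\|C(x^k)\|_2^2\le-(1-r)\|C(x^k)\|_2^2 .$$

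Combining this with (4),

$$\gamma(1-r)\|C(x^k)\|_2^2\le-\gamma\langle g,s\rangle\le\langle d_n^k,\,s-\gamma g\rangle=O(h_k\|d_n^k\|).$$

Hence $\|d_n^k\|\ge c\,h_k$ for some $c>0$, and Lemma 4.1 gives $V\ge\sigma c\,h_k\min\{c\,h_k,\delta\}$. So (10) holds for every $\alpha>0$, with $\kappa=\sigma c\min\{c\alpha/10,1\}$.

Finally, (4) with $s=0$ gives $\|w-x^k\|_2\le\|d_n^k\|_2\le\gamma\|\nabla\varphi(x^k)\|_2=O(h_k)$ for every $k$. This proves the last assertion. $\square$

## 8 Final Remarks

Assumption 6.3 enters only in part (a) of the proof of Theorem 6.1, to make $V$ dominate an error of order $\delta^3$. The inequality in (10) can therefore be weakened to $V/\delta^3\to\infty$ along the same trials. The lower bound $\theta_*$ was derived under Hypothesis 6.1, and we do not claim it for every run of the algorithm.

We took $\alpha$ as it is defined in Ref. 1. One might read the assumption there more loosely, as imposing (10) for some $\alpha'>0$ known only to have this property: for large $k$, Step 5 does not lower $\theta$ when $h_k\le\alpha'\delta$. Theorem 6.1 holds under that reading too. To see this, choose $0<\alpha<\min\{a/b,\alpha'/10\}$. By (7), (11) and (12), a late trial with $\delta\in[h_k/\alpha,10h_k/\alpha]$ can be rejected only if $\theta=O(h_k^2)$. A late iteration that lowers $\theta$ must reject such a trial, and afterwards one with $\delta\in[h_k/\alpha',10h_k/\alpha']$. At the second trial we still have $\theta=O(h_k^2)$, so (2), (6), (7) and (10) give

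$$\mathbf{Ared}-0.1\,\mathbf{Pred}\ge0.45V-O(h_k^3)>0,$$

contradicting its rejection. Thus $\theta$ is eventually never lowered and stays away from zero. This excludes $\theta=O(h_k^2)$, so (a) holds, and (b) and (c) are unchanged.
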